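\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\hAUC}{\widehat{\mathrm{AUC}}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Online AUC Optimization Based on ROC Curvature:\\ Logarithmic Regret without Surrogate Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

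\begin{abstract}
The Area Under the ROC Curve (AUC) is the usual criterion for learning a scoring function from imbalanced data. Logarithmic regret bounds are known for convex surrogates of the AUC. For the AUC itself, rates faster than $n^{-1/2}$ have required a nearly well-specified class or a well-separated maximizer. We show that neither is needed. It is enough that the scorer we compete with has a strongly concave ROC curve. The reason is an exact identity, by which two scorers can be merged with a gain in AUC that is quadratic in the distance between their rankings. For a class of VC dimension $d$, we come within $\cO(d\ln n/(\kappa n))$ of the AUC of every scorer of ROC curvature $\kappa$, without knowing $\kappa$. For linear scorers in $\R^p$ this gives $\cO(p\ln^2T)$ regret in the true AUC on i.i.d.\ streams, whereas every algorithm that outputs linear scorers has regret $\Omega(\sqrt T)$. Under a noise condition of order $\alpha$ we obtain the rate $n^{-(1+\alpha)/2}$, up to a logarithm, and prove that it is optimal. This improves the classical rate $n^{-1/(2-\alpha)}$ even for well-specified classes. When the feature marginals are known, the regret is logarithmic under arbitrary distribution drift.
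\end{abstract}

\noindent\textbf{Keywords:} AUC maximization, online learning, bipartite ranking, fast rates, aggregation

\section{Introduction}

When one class is rare, a scoring function is usually judged by its AUC, the probability that it ranks a random positive instance above a random negative one \citep{Hanley1982}. This criterion is an average of pairwise 0/1 losses, so it is neither concave nor continuous in the scores.

Online methods therefore optimize a convex surrogate. \citet{Zhao2011} and \citet{Kar2013} use the pairwise hinge loss with a buffer of past instances. \citet{Gao2016} and \citet{Ying2016} use the pairwise square loss. Recently, \citet{Luo2025} replaced the aggregated hinge loss by its worst case given two moments, and proved an $\cO(\ln T)$ regret bound. The logarithm comes from the strong convexity of a regularizer, and the regret is measured in the regularized surrogate. The bound does not compare the AUC of the learner with the AUC of the best scorer in the class.

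For that comparison the general rate is $n^{-1/2}$ \citep{Agarwal2005,CLV2008}, which corresponds to regret $\sqrt T$. \citet{CLV2008} discovered that ranking admits faster rates under a mild noise condition. Their bound contains a multiple of the approximation error of the class, so it gives small regret only if the class nearly contains a Bayes-optimal scorer. Yet a main reason to maximize the AUC directly, instead of estimating class probabilities, is that the model may be wrong. We therefore ask: is logarithmic regret possible for the true AUC when the class is misspecified?

We show that it is. Our contributions are the following.
\begin{enumerate}
\item We prove that the AUC obtained by inserting instances into a fixed ranking is a concave function of the insertion positions whenever the ROC curve of that ranking is concave, and that it inherits the curvature (Theorem~\ref{thm:concave}). No surrogate or regularizer is involved.

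\item We give an algorithm that competes with every scorer of ROC curvature $\kappa$ at rate $1/(\kappa n)$, times the complexity of the class (Theorem~\ref{thm:main}). Nothing is assumed about the Bayes scorer, the other members of the class or the feature distribution. The regret against linear scorers is $\cO(p\ln^2T)$ (Theorem~\ref{thm:online}). With known feature marginals, a second algorithm has regret $\cO(p\ln T)$ under arbitrary drift (Corollary~\ref{cor:drift}).

\item We determine the optimal rate under a noise condition of order $\alpha$. It is $n^{-(1+\alpha)/2}$ up to a logarithm, whether or not the class is well specified (Corollary~\ref{cor:alpha} and Theorem~\ref{thm:lower}).

\item We show that fast rates require leaving the class. Already in $\R^2$, every algorithm that outputs linear scorers has regret $\Omega(\sqrt T)$ against a linear scorer of curvature $1/10$ (Theorem~\ref{thm:proper}). Our output is a function of two scorers from the class.
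\end{enumerate}

These results concern statistical efficiency. The main algorithm stores its sample. It runs in time $\cO(Nn\ln n)$ for a class of $N$ scorers and in time $n^{\cO(p)}$ for all linear scorers. When $p$ is part of the input, even maximizing the empirical AUC is NP-hard \citep{Zhou2023}.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:concave} derives the concave form of the AUC. Sections~\ref{sec:online} and~\ref{sec:drift} treat i.i.d.\ and drifting streams, and Section~\ref{sec:lower} gives the lower bounds. Longer proofs are in the Appendix.

\section{Online AUC Optimization Problems}\label{sec:problem}

Labels take values in $\{0,1\}$. Let $P^+$ and $P^-$ be the laws of positive and negative instances. For a scorer $f$ and independent $\bx^+\sim P^+$, $\bx^-\sim P^-$,
\[
\AUC(f)=\Pr\{f(\bx^+)>f(\bx^-)\}+\tfrac12\Pr\{f(\bx^+)=f(\bx^-)\}.
\]
In round $t$ the learner chooses a scorer $h_t$ and then receives an example $(\bx_t,y_t)$. Its regret against a member $f$ of a class $\F$ is
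\[
\Reg_T(f)=\sum_{t=1}^T\big(\AUC(f)-\AUC(h_t)\big).
\]
The learner may randomize, and $h_t$ need not belong to $\F$. For such a learner the AUC has to be measured on fresh pairs. If $\bx_t$ were compared with past instances, memorizing the past labels would make the loss vanish.

\medskip\noindent\textbf{Related Works.}
Let $\eta(\bx)=\Pr\{y=1\mid\bx\}$. \citet{CLV2008} assume that $\sup_{\bx}\E|\eta(\bx)-\eta(\bx')|^{-\alpha}$ is finite. For a class of VC dimension $d$, they bound the excess risk of the empirical maximizer by a multiple of the approximation error plus $\cO((d\ln n/n)^{1/(2-\alpha)})$. Under related conditions on $\eta$, \citet{Clemencon2011} study plug-in rules for smooth $\eta$, where the power $1+\alpha$ already appears, and \citet{Robbiano2013} studies aggregation by exponential weights. \citet{Sherman1993} and \citet{Ridgway2014} obtain fast rates from conditions that make the maximizer in the class well separated. Surrogate regret bounds \citep{Agarwal2014,Gao2015} are relative to the Bayes scorer. Omnipredictors compete with a misspecified class for many losses at once, at rate $n^{-1/2}$ \citep{Okoroafor2025}. To our knowledge, no earlier bound for the true AUC improves on $n^{-1/2}$ when the class is misspecified and distant scorers may be nearly tied.

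For the square loss, it is classical that leaving the class gives rate $1/n$ under misspecification \citep{Vovk1990,Audibert2007,Lecue2009}. \citet{Bousquet2021} obtain a similar effect in classification by allowing abstention at a discount. The two stages of our algorithm follow the star algorithm of \citet{Audibert2007}. The new ingredient is a midpoint of two rankings for which the unmodified AUC is strongly concave. We turn this midpoint into a scorer by the QuickSort reduction of \citet{Ailon2008}.

\medskip\noindent\textbf{Notations.}
Let $P$ be the \emph{balanced distribution}, under which $y$ is a fair coin and $\bx$ is drawn from the corresponding class. Let $\mu$ be its feature marginal. Below, $(\bx,y)$ and $(\bx',y')$ are independent draws from $P$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We assume that the usual suprema over $\F$ are measurable.

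Every instance carries an independent uniform mark that breaks ties. This changes no AUC, and a scorer $f$ then defines a strict order $\prec_f$. Its \emph{rank function} $r_f(\bx)=\mu\{\bx':\bx'\prec_f\bx\}$ is uniformly distributed on $[0,1]$. The distance between two scorers is
\[
s(f,f')=\|r_f-r_{f'}\|.
\]
A \emph{preference function} is an antisymmetric map $\sigma(\bx,\bx')\in\{-1,0,1\}$, not necessarily transitive. Put $\rho_\sigma(\bx)=\frac12+\frac12\E_{\bx'}\sigma(\bx,\bx')$ and define
\begin{equation}\label{eq:auc}
\AUC(\sigma)=\tfrac12+\tfrac12\E\,\sigma(\bx^+,\bx^-)
=\tfrac12+\E[(y-y')\sigma(\bx,\bx')]
=4\E[y\rho_\sigma(\bx)]-\tfrac12 .
\end{equation}
The preference function $\sigma_f$ of a scorer equals $1$ when $\bx'\prec_f\bx$. It satisfies $\rho_{\sigma_f}=r_f$ and $\AUC(\sigma_f)=\AUC(f)$. On a sample $S$ of size $m$ from $P$ we use the unbiased estimate
\[
\hAUC_S(\sigma)=\frac12+\frac1{m(m-1)}\sum_{i\ne j}(y_i-y_j)\sigma(\bx_i,\bx_j).
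\]
Finally, $\Pi(m)$ is the largest number of orders that $\F$ induces on $m$ instances. Clearly $\Pi(m)\le|\F|$. If the sets $\{(\bx,\bx'):f(\bx)>f(\bx')\}$ have VC dimension $d$, Sauer's lemma gives $\Pi(m)\le m^{2d}$. This is the dimension used by \citet{CLV2008}. It equals $p$ for linear scorers on $\R^p$.

\section{A Concave Form of the AUC}\label{sec:concave}

\subsection{Curvature of the ROC Curve}

For a scorer $f$ and $a\in[0,1]$, let
\[
G_f(a)=\E\big[y\,\I(r_f(\bx)\le a)\big],\qquad g_f(a)=G_f'(a)=\Pr\{y=1\mid r_f(\bx)=a\}.
\]
Thresholding at rank $a$ gives false positive rate $1-2a+2G_f(a)$ and true positive rate $1-2G_f(a)$. Thus the ROC curve is an affine image of the graph of $G_f$, and it is concave exactly when $G_f$ is convex. Where $g_f$ is differentiable, the Euclidean curvature of the ROC curve is $\frac12g_f'\,(g_f^2+(1-g_f)^2)^{-3/2}$, which is within a factor $2$ of $g_f'$.

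\begin{definition}[Curved Scorer]
Let $\kappa\in(0,1]$ and $\tau\ge0$. A scorer $f$ is \emph{$(\kappa,\tau)$-curved} if $\sup_a|G_f(a)-G_0(a)|\le\tau$ for some $G_0$ such that $G_0(a)-\kappa a^2/2$ is convex on $[0,1]$. If $\tau=0$, we say that $f$ has \emph{curvature} $\kappa$.
\end{definition}

Curvature $\kappa$ means that the fraction of positives increases at rate at least $\kappa$ along the ranking. For example, suppose that the scores of the two classes are Gaussian with equal variances and the positive mean is larger. Then $g_f'$ is continuous, positive and tends to infinity at both ends, so $f$ has positive curvature. The definition involves only the law of $(f(\bx),y)$. The scorer may be far from Bayes optimal, and very different scorers may have the same AUC.

\subsection{The Midpoint of Two Rankings}

Fix a scorer $f$ and a function $v$ with values in $[0,1]$. To compare two instances, we leave one at its place in the ranking of $f$ and insert the other at the position given by $v$. Symmetrizing this rule gives the preference function
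\[
\sigma_f^v(\bx,\bx')=\I\big(r_f(\bx')<v(\bx)\big)-\I\big(r_f(\bx)<v(\bx')\big).
\]
The \emph{midpoint} $\sigma_{f,f'}$ of two scorers is $\sigma_f^v$ with $v=(r_f+r_{f'})/2$. It differs from sorting by the average rank, which would move both instances.

\begin{theorem}[Concave Form of the AUC]\label{thm:concave}
For all $f$ and $v$,
\begin{equation}\label{eq:identity}
\AUC(\sigma_f^v)=\tfrac12+2\,\E\big[y\,v(\bx)-G_f(v(\bx))\big].
\end{equation}
If $f$ is $(\kappa,\tau)$-curved, then for every scorer $f'$,
\begin{equation}\label{eq:midpoint}
\AUC(\sigma_{f,f'})\ge\tfrac34\AUC(f)+\tfrac14\AUC(f')+\tfrac\kappa4\,s(f,f')^2-4\tau .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:auc} and symmetry, $\AUC(\sigma_f^v)=\frac12+2\E[(y-y')\I(r_f(\bx')<v(\bx))]$. Integrating over $(\bx',y')$ gives \eqref{eq:identity}. For $v=(r_f+r_{f'})/2$, curvature gives the pointwise bound
\[
G_f(v)\le\tfrac12G_f(r_f)+\tfrac12G_f(r_{f'})-\tfrac\kappa8(r_f-r_{f'})^2+2\tau .
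\]
Both rank functions are uniform, so $\E G_f(r_f)=\E G_f(r_{f'})=\int_0^1G_f=\frac12-\E[yr_f]$. By \eqref{eq:auc},
\begin{equation}\label{eq:linear}
\tfrac12+\E[yr_f]+\E[yr_{f'}]-2\int_0^1G_f=\tfrac34\AUC(f)+\tfrac14\AUC(f').
\end{equation}
Substituting into \eqref{eq:identity} proves \eqref{eq:midpoint}.
\end{proof}

The function $G_f(v)-yv$ is the matching loss of the link $g_f$ \citep{Auer1995}. Like the surrogate of \citet{Luo2025}, it replaces all comparisons involving one instance by a single term that depends on a summary of the other instances. Here the summary is an ROC curve, and \eqref{eq:identity} is an equality for the 0/1 loss.

\subsection{Properties of Preference Functions}

The midpoint need not be transitive, but it can be converted into a scorer at almost no cost. Given $\sigma$, draw one random sign and replace the zero values of $\sigma$ by that sign times $\sigma_{f_0}$, for any fixed scorer $f_0$. Draw pivots $\bz_1,\dots,\bz_m$ from $\mu$ and insert them in this order into a binary search tree. At a node $\bz$, an instance $\bx$ goes right if $\sigma(\bx,\bz)=1$ and left otherwise. The scorer $\mathrm{Tree}_m(\sigma)$ assigns to $\bx$ the position, from left to right, of the empty leaf that it reaches. The next lemma is a population version of the argument of \citet{Ailon2008}.

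\begin{lemma}[From Preferences to Scores]\label{lem:tree}
For every preference function $\sigma$,
\[
\E\,\AUC(\mathrm{Tree}_m(\sigma))\ge\AUC(\sigma)-\frac3{m+3}.
\]
A random instance reaches its leaf after $\cO(\ln(m+1))$ comparisons in expectation.
\end{lemma}

We also need to know that the distance in \eqref{eq:midpoint} controls the sampling error. This will follow from an $L^2$ analogue of the inequality of \citet{Diaconis1977} between inversions and displacements.

\begin{lemma}[Inversions and Displacements]\label{lem:overlap}
Let $\nu$ be a probability measure and $u$ a real function with $\nu\{u\in I\}\le|I|+\beta$ for every interval $I$. For a function $\omega\ge0$, let
\[
D(\bx)=\nu\{\bx':|u(\bx)-u(\bx')|\le\omega(\bx)+\omega(\bx')\}.
\]
Then $\int D^2\,d\nu\le3\int(8\omega+\beta)^2\,d\nu$.
\end{lemma}

\begin{proof}
Draw $\bx_0,\bx_1,\bx_2$ independently from $\nu$. Then $\int D^2d\nu$ is the probability that $\bx_1$ and $\bx_2$ both lie in the set defining $D(\bx_0)$. On this event, let $\bx_j$ have the largest $\omega$ of the three. The other two values of $u$ are within $4\omega(\bx_j)$ of $u(\bx_j)$. For each fixed $j$ this has probability at most $\int(8\omega+\beta)^2d\nu$.
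\end{proof}

\section{Online AUC Maximization Based on ROC Curvature}\label{sec:online}

In this section the examples are i.i.d.\ and their distribution is unknown.

\subsection{The Midpoint Algorithm}

The ranks must now be estimated. Their errors are of order $n^{-1/2}$, much larger than the accuracy we want. We arrange for them to cancel in expectation by using separate samples for the two sides of a comparison. Let $A$ and $A'$ be independent samples from $\mu$ of sizes $m$ and $2m-1$. Let $k_f(\bx)$ and $k'_f(\bx)$ count the points of $A$ and of $A'$ that precede $\bx$ in $\prec_f$. The \emph{empirical midpoint} is
\begin{equation}\label{eq:empmid}
\hat\sigma_{f,f_0}(\bx,\bx')=\I\big(k'_f(\bx')<k_f(\bx)+k_{f_0}(\bx)\big)-\I\big(k'_f(\bx)<k_f(\bx')+k_{f_0}(\bx')\big).
\end{equation}
On a further sample $S$ of size $m$ we estimate the distance by
\[
\hat s_S(f,f_0)^2=\frac1m\sum_{\bx\in S}\Big(\frac{k_f(\bx)-k_{f_0}(\bx)}m\Big)^2 .
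\]
Algorithm~\ref{alg:mid} first finds an empirical maximizer $f_0$. It then selects, among the midpoints with $f_0$, the one with the best lower confidence bound. The constant $C_1$ is absolute and sufficiently large.

\begin{algorithm}[h]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{AUC Maximization by Midpoints (AUC-Mid)}\label{alg:mid}
\begin{algorithmic}[1]
\REQUIRE A class $\F$ and $n\ge12$ independent examples from $P$.
\STATE Set $m=\lfloor n/6\rfloor$ and $\eps=\sqrt{\ln(n\Pi(n))/n}$.
\STATE Form disjoint samples $S_1,S_2,A,Z$ of size $m$ and $A'$ of size $2m-1$.
\STATE Choose $f_0\in\F$ maximizing $\hAUC_{S_1}(\sigma_f)$.
\STATE Choose $f_1\in\F$ maximizing $\hAUC_{S_2}(\hat\sigma_{f,f_0})-C_1\eps\,\hat s_{S_2}(f,f_0)$.
\RETURN $h=\mathrm{Tree}_m(\hat\sigma_{f_1,f_0})$, with the instances of $Z$ as pivots.
\end{algorithmic}
\end{algorithm}

The value $h(\bx)$ depends only on $f_0(\bx)$, $f_1(\bx)$ and the tie-breaking mark. Both objectives depend on $f$ only through its order on the sample, and both can be evaluated by sorting. This gives expected time $\cO(Nn\ln n)$ for $N$ scorers. For linear scorers, one enumerates the $n^{\cO(p)}$ faces of the hyperplane arrangement defined by the pairwise differences.

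The analysis rests on two lemmas, in which $m$ and $\eps$ are as in Algorithm~\ref{alg:mid}.

\begin{lemma}[Gain of the Empirical Midpoint]\label{lem:gain}
Let $f$ be $(\kappa,\tau)$-curved and let $f_0$ be any fixed scorer. Then
\[
\E_{A,A'}\AUC(\hat\sigma_{f,f_0})\ge\tfrac34\AUC(f)+\tfrac14\AUC(f_0)+\tfrac\kappa6\,s(f,f_0)^2-4\tau-\tfrac1m .
\]
Without any curvature, $\E_{A,A'}\AUC(\hat\sigma_{f_0,f_0})\ge\AUC(f_0)-1/m$.
\end{lemma}

\begin{lemma}[Localized Deviations]\label{lem:dev}
Fix $f_0\in\F$, and let $S$ be a sample of size $m$ independent of $A$ and $A'$. With probability at least $1-C/n$, the following holds for all $f\in\F$ and both $\sigma\in\{\sigma_f,\hat\sigma_{f,f_0}\}$, with $s=s(f,f_0)$ and $\hat s=\hat s_S(f,f_0)$:
\begin{gather}
\hat s\le2s+C\eps,\qquad s\le2\hat s+C\eps,\label{eq:dist}\\
\big|\hAUC_S(\sigma)-\hAUC_S(\sigma_{f_0})-\AUC(\sigma)+\AUC(f_0)\big|\le C\eps(s+\eps).\label{eq:dev}
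\end{gather}
\end{lemma}

\subsection{Regret Analysis}

The sampling error grows linearly with the distance to $f_0$, while the gain of the midpoint grows quadratically. This gives our main result.

\begin{theorem}[Fast Rate for the True AUC]\label{thm:main}
For all $P^+,P^-$ and $\F$, and every $(\kappa,\tau)$-curved $f\in\F$, the output of Algorithm~\ref{alg:mid} satisfies
\[
\E\,\AUC(h)\ge\AUC(f)-C\,\frac{\ln(n\Pi(n))}{\kappa n}-4\tau .
\]
Moreover, $\E\,\AUC(h)\ge\AUC(f)-C\eps$ for every $f\in\F$, curved or not.
\end{theorem}

\begin{proof}
Fix $f\in\F$ and write $s=s(f,f_0)$. Apply Lemma~\ref{lem:dev} to $S_1$, with $f$ as the fixed scorer. Since $f_0$ maximizes the empirical AUC, with probability at least $1-C/n$,
\begin{equation}\label{eq:step1}
\AUC(f_0)\ge\AUC(f)-C\eps(s+\eps).
\end{equation}
Next condition on $S_1$ and apply the lemma to $S_2$, with $f_0$ as the fixed scorer. Let $Q(f')$ be the objective of line 4 at $f'$, plus the constant $\AUC(f_0)-\hAUC_{S_2}(\sigma_{f_0})$. If $C_1$ is large enough, \eqref{eq:dist} and \eqref{eq:dev} give, for all $f'\in\F$,
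\[
\AUC(\hat\sigma_{f',f_0})-C\eps\big(s(f',f_0)+\eps\big)\le Q(f')\le\AUC(\hat\sigma_{f',f_0})+C\eps^2 .
\]
Since $f_1$ maximizes $Q$, with probability at least $1-C/n$,
\begin{equation}\label{eq:step2}
\AUC(\hat\sigma_{f_1,f_0})\ge\AUC(\hat\sigma_{f',f_0})-C\eps\big(s(f',f_0)+\eps\big)\qquad\text{for all }f'\in\F .
\end{equation}
The exceptional events and Lemma~\ref{lem:tree} cost at most $C/n\le C\eps^2$ in expectation.

Suppose that $f$ is $(\kappa,\tau)$-curved and take $f'=f$. The samples $A,A'$ are independent of $f_0$, so Lemma~\ref{lem:gain} applies conditionally on $S_1$. Together with \eqref{eq:step1}, it yields
\[
\E\,\AUC(h)\ge\AUC(f)+\E\Big[\frac\kappa6s^2-C\eps s\Big]-C\eps^2-4\tau .
\]
The bracket is at least $-C\eps^2/\kappa$ for every $s$, and $\kappa\le1$. This proves the first claim. For the second, take $f'=f_0$ in \eqref{eq:step2}, and use the last part of Lemma~\ref{lem:gain} and \eqref{eq:step1} with $s\le1$.
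\end{proof}

The algorithm does not use $\kappa$ or $\tau$, so it adapts to weaker forms of curvature. For $\alpha,\kappa\in(0,1]$, consider the condition
\begin{equation}\label{eq:alpha}
g_f(b)-g_f(a)\ge\kappa\,(b-a)^{1/\alpha}\qquad\text{for all }0<a<b<1 .
\end{equation}

\begin{corollary}[Rates under a Noise Condition]\label{cor:alpha}
If $f\in\F$ satisfies \eqref{eq:alpha}, then
\[
\E\,\AUC(h)\ge\AUC(f)-C\kappa^{-\alpha}\Big(\frac{\ln(n\Pi(n))}n\Big)^{(1+\alpha)/2}.
\]
\end{corollary}

To compare with \citet{CLV2008}, take balanced classes and let $f$ order the instances as $\eta$ does. Then $g_f$ is the quantile function of $\eta$. Their assumption $\sup_{\bx}\E|\eta(\bx)-\eta(\bx')|^{-\alpha}\le M$ gives $(b-a)(g_f(b)-g_f(a))^{-\alpha}\le M$, which is \eqref{eq:alpha} with $\kappa=M^{-1/\alpha}$. The exponent $(1+\alpha)/2$ exceeds their exponent $1/(2-\alpha)$ for every $\alpha\in(0,1)$. At $\alpha=1/2$, for instance, the rate improves from $n^{-2/3}$ to $n^{-3/4}$. Their bound holds with high probability, while ours holds in expectation and has no approximation term.

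We now return to an imbalanced stream. After round $2^j$, let $n$ be the smaller of the two class counts so far. Toss $n$ fair coins, and for each coin take the next unused instance of the class it names. Run Algorithm~\ref{alg:mid} on these $n$ examples and use its output in rounds $2^j+1,\dots,2^{j+1}$. In round $1$, and whenever $n<12$, use a constant scorer. We call this procedure OAUC-Mid.

\begin{theorem}[Regret Bound for OAUC-Mid]\label{thm:online}
Suppose that the examples are i.i.d., each class has probability at least $\gamma$, and $T\ge3$. For every $(\kappa,\tau)$-curved $f\in\F$,
\[
\E\,\Reg_T(f)\le C\,\frac{\ln(T\Pi(T))\,\ln T}{\kappa\gamma}+4\tau T .
\]
In particular, for the linear scorers on $\R^p$, the expected regret against any member of curvature $\kappa$ is $\cO(p\ln^2T/(\kappa\gamma))$.
\end{theorem}

\begin{proof}
Given the first $2^j$ labels, the $n$ selected examples are independent draws from $P$. By Theorem~\ref{thm:main}, the conditional expected regret per round is at most $4\tau+C\ln(T\Pi(T))/(\kappa(n+1))$. This bound is trivial when $n<12$. A binomial variable $B$ with parameters $t$ and $q$ satisfies $\E[1/(B+1)]\le1/(qt)$. Hence $\E[1/(n+1)]\le2/(\gamma2^j)$. The epoch has $2^j$ rounds, and there are $\cO(\ln T)$ epochs.
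\end{proof}

\section{Online AUC Maximization under Drift}\label{sec:drift}

\subsection{Multiplicative Weights over Midpoints}

If the feature marginals are known, the stream need not be stationary. In round $t$, an adversary who sees the past chooses a distribution $P_t$ with balanced classes and reveals its feature marginal $\mu_t$. The learner chooses $h_t$ and then receives one example $(\bx_t,y_t)\sim P_t$. All ranks, midpoints and AUC values in round $t$, including those in the regret, refer to $P_t$.

Let $\F$ have $N\ge2$ members, and suppose that $\kappa$ is given. We use the Prod update of \citet{CesaBianchi2007}, with initial weights $W_f=1$ and step size $\lambda=\kappa/14400$. Let $q$ be the current normalized weights. The learner draws $f$ and $f'$ independently from $q$. It plays $f'$ with probability $3/7$, and $\mathrm{Tree}_{t^2}(\sigma_{f,f'})$ otherwise. It then updates every weight by
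\begin{equation}\label{eq:prod}
W_f\leftarrow W_f\,(1+\lambda R_{t,f}),\qquad
R_{t,f}=4y_t\sum_{f'\in\F}q_{f'}\big(r_f+\rho_{\sigma_{f,f'}}-2r_{f'}\big)(\bx_t).
\end{equation}

\subsection{Regret Analysis}

\begin{theorem}[Constant Regret under Drift]\label{thm:drift}
If $f\in\F$ is $(\kappa,\tau)$-curved under every $P_t$, then
\[
\E\,\Reg_T(f)\le C\,\frac{\ln N}\kappa+4\tau T .
\]
\end{theorem}

\begin{corollary}[Linear Scorers under Drift]\label{cor:drift}
Let the instances lie in the unit ball of $\R^p$, and let $L\ge1$ and $T\ge2$. Run the algorithm on a $1/(LT)$-net of the unit sphere of size at most $(3LT)^p$. Let $f(\bx)=\bw^\top\bx$ for a unit vector $\bw$. If, under every $P_t$, the scorer $f$ has curvature $\kappa$ and $f(\bx)$ has density at most $L$, then
\[
\E\,\Reg_T(f)\le C\,\frac{p\ln(LT)}\kappa .
\]
\end{corollary}

\begin{proof}
Some $f'$ in the net satisfies $|f'-f|\le1/(LT)$ pointwise. The density bound gives $|r_{f'}-r_f|\le2/T$. Hence $|G_{f'}-G_f|\le2/T$, and $\AUC(f')\ge\AUC(f)-4/T$ by \eqref{eq:auc}. Apply Theorem~\ref{thm:drift} to $f'$ with $\tau=2/T$.
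\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Optimality of the Rates}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $\alpha\in(0,1]$, $\kappa\in(0,1/4]$, $d\ge1$ and $n\ge d/\kappa^2$. There is a set $\F$ of $2^d$ linear scorers on $\R^{d+1}$ with the following property. For every algorithm that maps $n$ examples to an arbitrary scorer $h$, there is a balanced distribution under which some $f\in\F$ is Bayes optimal, satisfies \eqref{eq:alpha}, and has
\[
\AUC(f)-\E\,\AUC(h)\ge c\,\kappa^{-\alpha}(d/n)^{(1+\alpha)/2}.
\]
\end{theorem}

Thus Theorem~\ref{thm:main} with $\tau=0$ and Corollary~\ref{cor:alpha} are optimal for linear scorers up to a factor $\ln n$. For finite classes of size $2^d\ge n$, in the range above, they are optimal up to a constant. At this level of precision, misspecification costs nothing.

\subsection{Algorithms That Output Linear Scorers}

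\begin{theorem}[Lower Bound for Linear Outputs]\label{thm:proper}
Consider any randomized online algorithm on $\R^2$ whose outputs $h_t$ are linear. For every $T$, there are a balanced distribution on the unit circle and a linear scorer $f$ of curvature $1/10$ such that, on an i.i.d.\ stream,
\[
\E\,\Reg_T(f)\ge c\sqrt T .
\]
\end{theorem}

This applies to the linear methods of \citet{Zhao2011}, \citet{Gao2016}, \citet{Ying2016} and \citet{Luo2025}, and also to exact maximization of the empirical AUC over linear scorers. On the same streams OAUC-Mid has expected regret $\cO(\ln^2T)$.

\section{Conclusion}

The curvature of the comparator's ROC curve does for the true AUC what a strongly convex regularizer does for a surrogate. It yields polylogarithmic regret and, up to a logarithm, the minimax rates, with no assumption that the model is correct. To benefit from it a learner must leave the class, and combining two members is enough.

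\medskip\noindent\textbf{Future work:} OAUC-Mid stores its sample, and we do not know how much memory the fast rate requires. Our guarantees hold in expectation, and it would be useful to have versions that hold with high probability. It is also open whether $\ln^2T$ can be replaced by $\ln T$ for linear scorers when the marginal is unknown.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:tree}}

By linearity of \eqref{eq:auc}, the random sign leaves the expected AUC unchanged. So assume that $\sigma=\pm1$ almost everywhere. After $j$ pivots, the empty leaves partition the instances into ordered cells. Let $\sigma_j$ follow the order of the cells for instances in different cells, and follow $\sigma$ within a cell. Thus $\sigma_0=\sigma$.

Condition on the first $j$ pivots, and let $\bz$ be the next one. Put $\chi(\bx,\bz,\bx')=\sigma(\bx,\bz)$ if the three points share a cell and $\sigma(\bx,\bz)=\sigma(\bz,\bx')=\sigma(\bx',\bx)$. Put $\chi=0$ otherwise. The new pivot changes a comparison exactly on such directed cycles, so
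\[
\sigma_{j+1}(\bx,\bx')-\sigma_j(\bx,\bx')=2\chi(\bx,\bz,\bx').
\]
The three points are i.i.d.\ and $\chi$ is invariant under cyclic shifts. Hence $\E[y\chi]=\E[y'\chi]$. By \eqref{eq:auc}, $\E\,\AUC(\sigma_m)=\AUC(\sigma)$.

Let $\theta_j=\sum_B\mu(B)^2$, where $B$ ranges over the cells after $j$ pivots. The tree agrees with $\sigma_m$ except that it ties the pairs within a cell. Its AUC is therefore at least $\AUC(\sigma_m)-\theta_m$. Among any three points of a cell, at least one separates the other two when used as a pivot. By symmetry and the Cauchy--Schwarz inequality,
\[
\E[\theta_{j+1}\mid\bz_1,\dots,\bz_j]\le\theta_j-\tfrac13\sum_B\mu(B)^3\le\theta_j-\tfrac13\theta_j^2 .
\]
Jensen's inequality gives $1/\E\theta_{j+1}\ge1/\E\theta_j+1/3$, so $\E\theta_j\le3/(j+3)$. Finally, pivot $j+1$ lies on the path of a random instance with probability $\E\theta_j$. Summing over $j$ bounds the number of comparisons. \qed

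\subsection*{Proof of Lemma~\ref{lem:gain}}

Let $U_1<\dots<U_{2m-1}$ be the values of $r_f$ on $A'$, and put $U_0=0$ and $U_{2m}=1$. These are uniform order statistics, so
\[
\E U_j=\frac j{2m},\qquad\E U_j^2=\frac{j(j+1)}{2m(2m+1)} .
\]
Write $k=k_f(\bx)$ and $l=k_{f_0}(\bx)$. Almost surely, $k'_f(\bx')<j$ if and only if $r_f(\bx')<U_j$. Hence $\hat\sigma_{f,f_0}=\sigma_f^v$ with $v(\bx)=U_{k+l}$. Since $A'$ is independent of $(A,\bx,y)$, we have $\E[v(\bx)\mid\bx,y]=(r_f(\bx)+r_{f_0}(\bx))/2$. With $\Gamma(j)=\E G_f(U_j)$, identity \eqref{eq:identity} becomes
\begin{equation}\label{eq:gain1}
\E\,\AUC(\hat\sigma_{f,f_0})=\tfrac12+\E[yr_f]+\E[yr_{f_0}]-2\,\E\Gamma(k+l).
\end{equation}

For a convex function $\phi$, the sequence $\E\phi(U_j)$ is convex. Indeed, the spacings $U_{j+1}-U_j$ are nonnegative and exchangeable, so
\[
\E[\phi(U_{j+1})-\phi(U_j)]\ge\E[\phi(U_{j-1}+U_{j+1}-U_j)-\phi(U_{j-1})]=\E[\phi(U_j)-\phi(U_{j-1})].
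\]
Apply this to $\phi(a)=G_0(a)-\kappa a^2/2$ and use the formula for $\E U_j^2$. We obtain
\begin{equation}\label{eq:gain2}
\Gamma(k+l)\le\frac{\Gamma(2k)+\Gamma(2l)}2-\frac{\kappa(k-l)^2}{4m(2m+1)}+2\tau .
\end{equation}
Jensen's inequality, conditionally on $\bx$, gives $\E(k-l)^2\ge m^2s(f,f_0)^2$. So the subtracted term has expectation at least $\kappa s(f,f_0)^2/12$.

Each of $k$ and $l$ is uniform on $\{0,\dots,m\}$. The sequence $\Gamma$ is nondecreasing, with $\Gamma(0)=0$, $\Gamma(2m)=\frac12$ and $\sum_{j=1}^{2m-1}\Gamma(j)=(2m-1)\int_0^1G_f$. Therefore
\begin{equation}\label{eq:gain3}
\E\Gamma(2k)=\E\Gamma(2l)\le\frac1{m+1}\Big(\frac12\sum_{j=0}^{2m-1}\Gamma(j)+\frac12\Big)\le\int_0^1G_f+\frac1{2m}.
\end{equation}
Combining \eqref{eq:gain1}--\eqref{eq:gain3} with \eqref{eq:linear} proves the first claim. If $f=f_0$, then $k=l$ and \eqref{eq:gain2} is not needed. This proves the second. \qed

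\subsection*{Proof of Lemma~\ref{lem:dev}}

We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{Boucheron2005} in the following form. Suppose that a family of sets has at most $M$ traces on any $2j$ points. Then, with probability at least $1-\delta$, the empirical measure $\mu_j$ of $j$ independent draws from $\mu$ satisfies
\[
\big|\sqrt{\mu_j(B)}-\sqrt{\mu(B)}\big|\le2\sqrt{\ln(8M/\delta)/j}
\]
for all $B$ in the family. We always have $\delta=1/n$, $j\ge m$ and $M\le n^2\Pi(n)$, so that
\begin{equation}\label{eq:vc}
|\mu_j(B)-\mu(B)|\le C\eps,\qquad\mu_j(B)\le2\mu(B)+C\eps^2,\qquad\mu(B)\le2\mu_j(B)+C\eps^2 .
\end{equation}

\noindent\textbf{Part 1: distances.}
The sets $\{\bx':\bx'\prec_f\bx\}$, indexed by $f$ and $\bx$, have at most $(i+1)\Pi(i)$ traces on $i$ points. By \eqref{eq:vc}, with probability at least $1-2/n$,
\begin{equation}\label{eq:ranks}
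|k_f/m-r_f|\le\eps_1\quad\text{and}\quad|k'_f/(2m)-r_f|\le\eps_1
\end{equation}
everywhere and for all $f\in\F$, where $\eps_1=C\eps$. Fix such $A$ and $A'$, and put $\Delta_f=(k_f-k_{f_0})/m$. Then $\|\Delta_f\|$ is within $2\eps_1$ of $s$. The sets $\{|\Delta_f|>a\}$, indexed by $f$ and $a$, have at most $(2m+1)\Pi(3m)$ traces on $2m$ points. Apply the last two bounds of \eqref{eq:vc} to them, and integrate against $2a\,da$ over $[0,1]$. This proves \eqref{eq:dist}.

\medskip\noindent\textbf{Part 2: variance.}
Put $u=r_{f_0}$ and $\omega=|\Delta_f|+3\eps_1$. By \eqref{eq:ranks}, each of the functions $r_f$, $k'_f/(2m)$ and $(k_f+k_{f_0})/(2m)$ is within $\omega$ of $u$. So both choices of $\sigma$ agree with $\sigma_{f_0}$ whenever $|u(\bx)-u(\bx')|>\omega(\bx)+\omega(\bx')$. The symmetric kernel $H=(y-y')(\sigma-\sigma_{f_0})(\bx,\bx')$ therefore satisfies
\begin{equation}\label{eq:kernel}
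|H|\le2\,\I\big(|u(\bx)-u(\bx')|\le\omega(\bx)+\omega(\bx')\big).
\end{equation}
Let $V_S(H)$ be the average of $H$ over pairs of distinct members of $S$. The left side of \eqref{eq:dev} is $|V_S(H)-\E H|$. The variance formula for $U$-statistics, and Lemma~\ref{lem:overlap} with $\nu=\mu$ and $\beta=0$, give
\[
\mathrm{Var}\,V_S(H)\le\frac4m\E\big(\E[H\mid\bx,y]\big)^2+\frac{2\E H^2}{m(m-1)}\le C\eps^2(s+\eps)^2 .
\]
Let $t_f=C_2\eps(s+\eps)$ with $C_2$ a large constant, and let $S'$ be an independent copy of $S$. By Chebyshev's inequality, each fixed kernel has $|V_{S'}(H)-\E H|\le t_f/2$ with probability at least $1/2$. Applying this, given $S$, to a kernel that violates the desired bound, we get
\begin{equation}\label{eq:sym}
\Pr\{\exists f,\sigma:|V_S(H)-\E H|>t_f\}\le2\Pr\{\exists f,\sigma:|V_S(H)-V_{S'}(H)|>t_f/2\}.
\end{equation}

\noindent\textbf{Part 3: random swaps.}
Let $\nu$ be the empirical measure of the $2m$ instances in $S\cup S'$. Apply \eqref{eq:vc} and Part 1 to each of the two samples. With probability at least $1-C/n$,
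\begin{equation}\label{eq:pooled}
\nu\{u\in I\}\le|I|+C\eps\ \text{ for all intervals }I,\qquad
\int\Delta_f^2\,d\nu\le C(s+\eps)^2\ \text{ for all }f\in\F .
\end{equation}
This event depends only on the pooled sample. Condition on $S$ and $S'$ satisfying it, and exchange their $i$-th members according to independent signs $\xi_i$. Such exchanges preserve the joint law of $(S,S')$.

The contribution of a pair of indices $\{i,j\}$ to $V_S(H)-V_{S'}(H)$ is an odd function of $(\xi_i,\xi_j)\in\{-1,1\}^2$. Every such function is linear. Hence
\[
V_S(H)-V_{S'}(H)=\sum_{i=1}^m\xi_ic_i,\qquad|c_i|\le\frac Cm\big(D(\bx_i)+D(\bx_i')\big),
\]
where $\bx_i,\bx_i'$ are the $i$-th instances of the two samples and $D$ is the function of Lemma~\ref{lem:overlap} for $\nu,u,\omega$. The bound on $c_i$ follows from \eqref{eq:kernel}. By that lemma and \eqref{eq:pooled}, $\sum_ic_i^2\le C(s+\eps)^2/m$.

The vector $(c_i)$ is determined by the choice between the two forms of $\sigma$ and by the order of $f$ on $S\cup S'\cup A\cup A'$. This set has at most $n$ points, so there are at most $2\Pi(n)$ such vectors. By Hoeffding's inequality, with probability at least $1-1/n$ all of them satisfy
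\[
\Big|\sum_i\xi_ic_i\Big|\le\Big(2\ln(4n\Pi(n))\sum_ic_i^2\Big)^{1/2}\le C\eps(s+\eps).
\]
For $C_2$ large enough, the right side of \eqref{eq:sym} is therefore at most $C/n$. \qed

\subsection*{Proof of Corollary~\ref{cor:alpha}}

If $\eps\ge\kappa$, use the second claim of Theorem~\ref{thm:main}. Otherwise put $\ell=(\eps/\kappa)^\alpha<1$ and $\kappa'=\kappa\ell^{1/\alpha-1}=\eps/\ell\le1$. Let $\Psi(a)=G_f(a)-\kappa'a^2/2$, with derivative $\psi(a)=g_f(a)-\kappa'a$. For $z<z'$, condition \eqref{eq:alpha} shows that $\psi(z)-\psi(z')$ is nonpositive if $z'-z\ge\ell$, and is at most $\kappa'\ell$ otherwise. Hence, for $a<t<b$,
\[
\Psi(t)-\frac{(b-t)\Psi(a)+(t-a)\Psi(b)}{b-a}
=\frac1{b-a}\int_a^t\!\!\int_t^b\big(\psi(z)-\psi(z')\big)\,dz'\,dz\le\kappa'\ell^2 .
\]
So $\Psi$ is within $\kappa'\ell^2=\eps\ell$ of its convex envelope, and $f$ is $(\eps/\ell,\eps\ell)$-curved. Theorem~\ref{thm:main} bounds the gap in AUC by $C\eps\ell=C\kappa^{-\alpha}\eps^{1+\alpha}$. \qed

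\subsection*{Proof of Theorem~\ref{thm:drift}}

Condition on everything up to the choice of $P_t$, and write $\E_t$ for the conditional expectation. Put
\[
\bar A=\sum_{f'}q_{f'}\AUC(f'),\qquad
\bar M=\sum_{f',f''}q_{f'}q_{f''}\AUC(\sigma_{f',f''}),\qquad
\bar s^2=\sum_{f'}q_{f'}s(f,f')^2 .
\]
By \eqref{eq:auc} and \eqref{eq:midpoint},
\[
\sum_{f'}q_{f'}\E_tR_{t,f'}=\bar M-\bar A,\qquad
\E_tR_{t,f}\ge\tfrac74\big(\AUC(f)-\bar A\big)+\tfrac\kappa4\bar s^2-4\tau .
\]
Let $u=r_{f'}$ and $\omega=|r_f-r_{f'}|$. The midpoint $\sigma_{f,f'}$ agrees with $\sigma_{f'}$ whenever $|u(\bx)-u(\bx')|>\omega(\bx)+\omega(\bx')$. Lemma~\ref{lem:overlap} with $\beta=0$ gives $\|\rho_{\sigma_{f,f'}}-r_{f'}\|\le14\,s(f,f')$. By Jensen's inequality, $\E_tR_{t,f}^2\le16\cdot15^2\,\bar s^2=3600\,\bar s^2$. The choice of $\lambda$ now yields
\begin{equation}\label{eq:drift}
\E_t\big[R_{t,f}-\lambda R_{t,f}^2\big]\ge\tfrac74\big(\AUC(f)-\bar A\big)-4\tau .
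\end{equation}
All rewards satisfy $|\lambda R_{t,f'}|\le8\lambda\le\frac12$, and $z-z^2\le\ln(1+z)\le z$ for $|z|\le\frac12$. The final weight of $f$ is at most the final total weight. Taking logarithms,
\[
\sum_t\big(R_{t,f}-\lambda R_{t,f}^2\big)\le\frac{\ln N}\lambda+\sum_t\sum_{f'}q_{f'}R_{t,f'} .
\]
Take expectations, insert \eqref{eq:drift} and multiply by $4/7$:
\[
\E\sum_t\Big(\AUC(f)-\tfrac37\bar A-\tfrac47\bar M\Big)\le\frac47\Big(\frac{\ln N}\lambda+4\tau T\Big).
\]
By Lemma~\ref{lem:tree}, $\E_t\AUC(h_t)\ge\frac37\bar A+\frac47\bar M-3/(t^2+3)$. The last terms have a bounded sum. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

Let $\delta=\frac14\sqrt{d/n}$, so that $\delta\le\kappa$, and let $\ell=1/\lceil(\kappa/\delta)^\alpha\rceil$. Then $\kappa\ell^{1/\alpha}\le\delta$ and $\ell\ge\frac12(\delta/\kappa)^\alpha\ge2\delta$. Divide $[0,1]$ into blocks of length $\ell$. On the block with center $a_0$, define
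\[
g(a)=\frac14+\frac{a_0}2+\frac\delta\ell(a-a_0).
\]
This function has values in $[\frac14,\frac34]$ and mean $\frac12$. Also, $g(a)-\delta a/\ell$ is nondecreasing and $g(a+\ell)=g(a)+\ell/2$. So $g(b)-g(a)\ge\delta(b-a)/\ell$ when $0<b-a\le\ell$, and $g(b)-g(a)\ge(b-a)/4$ when $b-a>\ell$. In both cases \eqref{eq:alpha} holds.

Let $\bx=(a_0,z\mathbf e_i)\in\R^{d+1}$, where $a_0$ is a uniform block center, $z$ is uniform on $[-\ell/2,\ell/2]$ and $i$ is uniform on $\{1,\dots,d\}$, all independent. For $\vartheta\in\{-1,1\}^d$, the linear score $f_\vartheta(\bx)=a_0+\vartheta_iz$ is uniform on $[0,1]$, so it is its own rank function. Define $P_\vartheta$ by $\eta=g\circ f_\vartheta$. It is balanced, and $f_\vartheta$ is Bayes optimal with $g_{f_\vartheta}=g$.

Let $G$ be a primitive of $g$, and let $\rho$ be the rank function of any scorer $h$. Strong convexity gives
\[
G(\rho)\ge G(f_\vartheta)+g(f_\vartheta)(\rho-f_\vartheta)+\frac\delta{2\ell}(\rho-f_\vartheta)^2 .
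\]
Since $\E G(\rho)=\E G(f_\vartheta)$, it follows from \eqref{eq:auc} that under $P_\vartheta$,
\begin{equation}\label{eq:lower}
\AUC(f_\vartheta)-\AUC(h)=4\E[g(f_\vartheta)(f_\vartheta-\rho)]\ge\frac{2\delta}\ell\|f_\vartheta-\rho\|^2 .
\end{equation}

We finish with Assouad's argument. The marginal, and hence the map from $h$ to $\rho$, does not depend on $\vartheta$. Let $\vartheta$ and $\vartheta'$ differ only in coordinate $j$. The two functions $\eta$ differ by at most $\delta$, and only on the event $\{i=j\}$. The Kullback--Leibler divergence between the laws of the samples is thus at most $16n\delta^2/(3d)=1/3$. By Pinsker's inequality, their total variation distance is below $1/2$. For every $\rho$,
\[
\E\big[\big((f_\vartheta-\rho)^2+(f_{\vartheta'}-\rho)^2\big)\I(i=j)\big]\ge\frac{2\E z^2}d=\frac{\ell^2}{6d}.
\]
So the algorithm's expected squared errors on $\{i=j\}$ under $P_\vartheta$ and under $P_{\vartheta'}$ add up to at least $\ell^2/(12d)$. Summing over $j$ and averaging over $\vartheta$, some $\vartheta$ has $\E\|f_\vartheta-\rho\|^2\ge\ell^2/24$. By \eqref{eq:lower}, the expected gap is at least $\delta\ell/12\ge c\,\kappa^{-\alpha}(d/n)^{(1+\alpha)/2}$. \qed

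\subsection*{Proof of Theorem~\ref{thm:proper}}

\noindent\textbf{Part 1: two distributions.}
Let $\theta$ be uniform on $\R/2\mathbb Z$ and let $\bx=(\cos\pi\theta,\sin\pi\theta)$. Write $|\theta|\in[0,1]$ for the distance to $0$, and put $\Lambda(\theta)=\frac12-|\theta|$. The linear scorer $f_a$ with weight $(\cos\pi a,\sin\pi a)$ has rank function $\frac12+\Lambda(\theta-a)$. With $\delta=1/(10\sqrt T)$, define
\[
\eta_\pm(\theta)=\frac12+\Big(\frac1{10}\pm\delta\Big)\Lambda\big(\theta-\tfrac16\big)+\Big(\frac1{10}\mp\delta\Big)\Lambda\big(\theta+\tfrac16\big)-\frac\pi{30}\cos3\pi\theta .
\]
Both functions have mean $\frac12$ and values in $[\frac14,\frac34]$.

Given that $f_{1/6}$ has rank $1-\varphi$, the values $\theta=\frac16+\varphi$ and $\theta=\frac16-\varphi$ are equally likely. At these two values $\Lambda(\theta-\frac16)=\frac12-\varphi$, and the cosine averages to zero. The term $\Lambda(\theta+\frac16)$ averages to $\frac12-\mathrm{median}(\frac13,\varphi,\frac23)$, which is nonincreasing in $\varphi$. Hence $f_{1/6}$ has curvature $1/10$ under $\eta_+$. By symmetry, so does $f_{-1/6}$ under $\eta_-$.

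\medskip\noindent\textbf{Part 2: the AUC of a linear scorer.}
Direct integration gives, for $|a|\le1$,
\[
K(a):=\E[\Lambda(\theta)\Lambda(\theta-a)]=\frac1{12}-\frac{a^2}2+\frac{|a|^3}3,\qquad
\E[\cos(3\pi\theta)\Lambda(\theta-a)]=\frac{2\cos3\pi a}{9\pi^2}.
\]
By \eqref{eq:auc}, the AUC of $f_a$ under $\eta_\pm$ is $\frac12+\frac25F(a)\pm4\delta J(a)$, where
\[
F(a)=K\big(a-\tfrac16\big)+K\big(a+\tfrac16\big)-\frac{2\cos3\pi a}{27\pi},\qquad
J(a)=K\big(a-\tfrac16\big)-K\big(a+\tfrac16\big).
\]
The zero scorer corresponds to $F=J=0$. We claim that the even function $F$ is maximized at $\pm\frac16$.
\begin{itemize}
\item On $[0,\frac16]$ we have $F'(a)=-\frac43a+\frac29\sin3\pi a\ge0$, since $\sin3\pi a\ge6a$.
\item On $[\frac16,\frac56]$ we have $F'(a)=2a^2-2a+\frac1{18}+\frac29\sin3\pi a\le0$, since the polynomial part is at most $-\frac29$.
\item On $[\frac56,1]$ we have $F(a)=-F(1-a)\le-F(0)<0$, since $F(0)=\frac{23}{162}-\frac2{27\pi}>0$.
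\end{itemize}
Also, $J$ is odd, $J(\frac16)=\frac7{162}$ and $|J|\le\frac16$.

\medskip\noindent\textbf{Part 3: testing.}
Since $|\eta_+-\eta_-|\le2\delta/3$, the Kullback--Leibler divergence between the laws of the two streams is at most $3T\delta^2$. Their total variation distance is therefore at most $1/8$. Let $J_t$ be the value of $J$ at the output $h_t$, and let $\E_\pm$ denote expectation under $\eta_\pm$. Add the expected regret of round $t$ against $f_{1/6}$ under $\eta_+$ to that against $f_{-1/6}$ under $\eta_-$. By Part 2, the sum is at least
\[
8\delta J\big(\tfrac16\big)-4\delta\big(\E_+J_t-\E_-J_t\big)\ge8\delta\Big(\frac7{162}-\frac1{48}\Big)\ge\frac\delta6 .
\]
Summing over $t$, one of the two distributions gives expected regret at least $\delta T/12=\sqrt T/120$. \qed

\end{document}
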